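\documentclass[prl,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vg}{\mathbf{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Barriers around Low-Lying Spin-Glass States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how deep a metastable state of a mean-field Ising spin glass can
be, given its distance from equilibrium. For any mixed $p$-spin model in
zero field, and any fixed window of overlaps centered on the support of
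the Parisi measure, we prove that the Franz-Parisi barrier of {\em every}
state is at most a constant times its excess free energy, up to $o(N)$.
For the energy landscape of the zero-field Sherrington-Kirkpatrick model,
using the recent proof of Full Replica Symmetry Breaking, we also bound
the barriers along paths: {\em all} the configurations whose energy is
within $\delta N$ of the ground-state energy are joined by
single-spin-flip paths that stay within $C[\delta\ln(1/\delta)]^{1/4}N$
of it. Both results hold with probability tending to one.
\end{abstract}

\maketitle

The frozen phase of a mean-field spin glass is described by the Parisi
function $q(x)$, and much depends on whether this function jumps. In the
Ising $p$-spin model it does, and the lowest configurations lie in
valleys separated by barriers proportional to the size $N$ of the system
(for even $p\ge4$ this follows from \cite{CGPR}). In the
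Sherrington-Kirkpatrick (SK) model $q(x)$ is continuous. Lopatto has
recently proved this Full Replica Symmetry Breaking (FRSB) at all
temperatures below the critical one \cite{Lop}.

Crisanti, Leuzzi, Parisi and Rizzo \cite{CLPR} traced the difference to
the complexity, i.e.\ to the growth rate of the number of metastable
states. They argued that a supersymmetric quenched complexity can be
nonzero only if $q(x)$ is given a discontinuity, and that in the SK model
the discontinuity violates Plefka's criterion. This suggests that the SK
model lacks the well-protected excited states of the $p$-spin model.

The suggestion needs a qualification. Besides the marginal states
predicted by the supersymmetry-breaking solutions \cite{BM,ABM,DL}, the
SK model has local optima whose local fields are bounded away from zero
\cite{MSS,DGZ}. These are surrounded by extensive barriers and make the
low-temperature dynamics exponentially slow \cite{Slow}. The rigorous
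results on the supersymmetric formulas \cite{Bou} concern annealed counts
and large deviations, and do not say where such traps lie in a typical
sample.

In this letter we ask {\em how high the barrier around a state can be, in
terms of its excess free energy}. Barriers between equilibrium SK states
are believed to grow as $N^{1/3}$ \cite{RoM}, and a stretched-exponential
lower bound on the relaxation time has been obtained \cite{OAI}. In the
opposite direction, the results known to us concern particular low-lying
states: those produced by algorithms \cite{Mon,JSS}, or those forming
families with a prescribed overlap \cite{CPS}. The closest statement
about all of them is Sellke's theorem that, in spherical models with FRSB
near overlap one, every near-ground state has a marginal Hessian
\cite{Marg}. We prove two bounds valid for every state. The first is
linear and holds at any positive temperature; its constant is controlled
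by the cost of imposing a discontinuity on $q(x)$. The second concerns
paths in the SK energy landscape, and shows that no extensive barrier
separates the configurations with the ground-state energy density.

We consider $N$ Ising spins with Gibbs weights $G(\sigma)=e^{H(\sigma)}/Z$.
Here $H=H_N$ is a centered Gaussian field with covariance $N\xi(R)$,
where $R=\sigma\cdot\tau/N$ and $\xi(t)=\sum_{p\ge2}\beta_p^2t^p$ is a
nonzero polynomial. The SK model is $\xi(t)=\beta^2t^2/2$. For a
probability measure $\zeta$ on $[0,1]$ let $x(t)=\zeta([0,t])$, the
inverse of $q(x)$, and let
\begin{gather}
\partial_t\Phi=-\tfrac12\xi''(t)\left[\partial_y^2\Phi
+x(t)(\partial_y\Phi)^2\right],\nonumber\\
\cP(\zeta)=\Phi(0,0)-\frac12\int_0^1t\,\xi''(t)\,x(t)\,dt ,
\end{gather}
with $\Phi(1,y)=\ln2\cosh y$. The functional $\cP$ is weakly continuous
and has a unique minimizer $\zeta_*$ \cite{ACu}, and
$\E\ln Z/N\to\cP(\zeta_*)$ \cite{Tal,Pan}. Below, {\em with high
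probability} means with probability tending to one as $N\to\infty$.

We allow any nonempty set $S$ of configurations as a state, however it
depends on the disorder. Its excess free energy is $-\ln G(S)$, and
$\langle\cdot\rangle_S$ is the Gibbs average conditioned on $S$. The
excess free energy of the shell at overlap $r$ from $\sigma$ is
\begin{equation}
V(\sigma)=-\ln G\{\tau:\ |\sigma\cdot\tau/N-r|<\eta\}.
\end{equation}
Thus $\langle V\rangle_S$ is the Franz-Parisi potential \cite{FP} of the
state, measured from equilibrium, and $\langle V\rangle_S+\ln G(S)$ is
the corresponding barrier.

{\em Theorem 1. Let $r$ belong to the support of $\zeta_*$ and let
$0<\eta<1$. There is a constant $K=K(\xi,r,\eta)$ such that, for every
$\epsilon>0$, with high probability all nonempty sets $S$ satisfy}
\begin{equation}
\langle V\rangle_S\le -K\ln G(S)+\epsilon N .
\label{linear}
\end{equation}

In the frozen phase of the SK model this applies to every $r$ between
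zero and the Edwards-Anderson overlap. To prove it we favor the
configurations with a large $V$. If this changed the free energy, the new
$q(x)$ would jump over $r$. We show that a system with such a jump gains
too much each time a spin is added.

{\em Proof.} Let $I=\{t\in[-1,1]:|t-r|<\eta/2\}$. The measures with
$\zeta(I)=0$ form a compact set that does not contain $\zeta_*$, so the
cost of the jump,
\begin{equation}
\Delta=\min_{\zeta(I)=0}\cP(\zeta)-\cP(\zeta_*),
\end{equation}
is positive. For $0<\kappa\le1/2$ define
\begin{gather}
U(\sigma)=-\ln\sum_\tau G(\tau)\,e^{-\dist(\sigma\cdot\tau,\,NI)},
\nonumber\\
\Xi=\sum_\sigma G(\sigma)\,e^{\kappa U(\sigma)} .
\end{gather}
We have $0\le U\le2N$. We claim that, for $\kappa$ small enough,
\begin{equation}
\E\ln\Xi=o(N).
\label{claim}
\end{equation}
This implies the theorem. Indeed, Jensen's inequality gives
$\kappa\langle U\rangle_S\le\ln\Xi-\ln G(S)$ for all $S$, and
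$\ln\Xi\ge0$. Moreover $e^{-U}\le e^{-V}+e^{-\eta N/2}$, while
$V\le N\ln2+2\max|H|=O(N)$ with high probability. Hence $V$ is at most a
constant times $U+\ln2$.

The reweighted measure $Ge^{\kappa U}/\Xi$ avoids the overlaps in $I$
when $\Xi$ is large. Using $2ab\le a^2+b^2$ and the symmetry between
$\sigma$ and $\tau$, we get
\begin{multline}
\Xi^{-2}\sum_{\sigma,\tau:\,R\in I}G(\sigma)G(\tau)\,
e^{\kappa U(\sigma)+\kappa U(\tau)}\\
\le\Xi^{-2}\sum_\sigma G(\sigma)\,e^{(2\kappa-1)U(\sigma)}\le\Xi^{-2}.
\label{gap}
\end{multline}
A change of $H$ by at most $u$ in sup norm changes $U$ by at most $2u$.
Therefore $\ln\Xi$, like the other free energies below, is an
$O(\sqrt N)$-Lipschitz function of the standard Gaussian couplings, and
its fluctuations are $O(\sqrt N)$.

We use the cavity scheme of Aizenman, Sims and Starr \cite{ASS}, together
with two results from Chapters 2 and 3 of \cite{Pan}. Let
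$H_N^{\rm p}=N^{3/8}\sum_{p\ge1}2^{-p}\lambda_pg_p$, where the $g_p$ are
independent Gaussian fields of covariance $R^p$ and the $\lambda_p$ are
independent and uniform on $[1,2]$.

(a) If $H_N^{\rm p}$ is added to an independent random Hamiltonian, and
the resulting free energy has fluctuations $O(\sqrt N)$ uniformly over
bounded $\lambda$, then the Ghirlanda-Guerra identities hold
asymptotically, on average over $\lambda$.

(b) If these identities hold asymptotically for a sequence of random
measures $\langle\cdot\rangle$, and the law of their overlap tends to
$\zeta$, then $\zeta$ is supported on $[0,1]$ and
\begin{equation}
\mathcal A=\E\ln\langle2\cosh z\rangle-\E\ln\langle e^{z'}\rangle
\longrightarrow\cP(\zeta).
\label{ass}
\end{equation}
Here $z$ and $z'$ are Gaussian fields, independent of the measure, with
covariances $\xi'(R)$ and $R\xi'(R)-\xi(R)$.

We always compute $U$ without the perturbation, and set
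\begin{equation}
\psi_N=\E\ln\sum_\sigma e^{H_N+\kappa U+H_N^{\rm p}}-N\cP(\zeta_*),
\end{equation}
the average including $\lambda$. Since $\E\max|H_N^{\rm p}|=O(N^{7/8})$,
\begin{equation}
\psi_N=\E\ln\Xi+o(N)\le2\kappa N+o(N).
\label{cap}
\end{equation}

Add a spin $\sigma_0$, and let $H'$ collect the terms of $H_{N+1}$ that
do not contain it. Then $H_{N+1}=H'+X_+$ and, in law, $H_N=H'+X_-$. The
Gaussian fields $X_\pm$ are independent of $H'$, and their covariances
are those of $\sigma_0z$ and $z'$, up to $O(1/N)$. Let $U'$ and $\Xi'$
be computed from $H'$, and let $D_\pm$ be the change of $U$ on passing
from $H'$ to $H'+X_\pm$. The new spin changes the distance in the
definition of $U$ by at most $2$. Thus, up to an error at most $2$,
\begin{equation}
D_\pm=\ln\nu_1(e^{X_\pm})-\ln\nu_2(e^{X_\pm}),
\end{equation}
where $\nu_1,\nu_2$ are probability measures determined by $H'$ and
$\sigma$. Jensen's inequality gives $\nu(e^X)^a\le\nu(e^{aX})$ for
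$|a|\ge1$. Hence, given $H'$ and the configuration, each exponential
moment of $|D_\pm|$ is bounded by a constant depending only on its order
and on $\xi$.

Let now $\langle\cdot\rangle$ have weights proportional to
$e^{H'+\kappa U'+H_N^{\rm p}}$, with $\sigma_0$ uniform. For
$0\le u\le\kappa$ and either choice of sign,
\begin{equation}
\left|\partial_u\ln\langle e^{X+uD}\rangle\right|
\le\langle|D|e^{X+uD}\rangle\,\langle e^{-X-uD}\rangle ,
\end{equation}
and the right side has bounded mean by H\"older's inequality. Dropping
$\kappa D_\pm$ from $\psi_{N+1}$ and $\psi_N$ therefore costs
$O(\kappa)$. We then replace $X_+$, $X_-$ and $H^{\rm p}_{N+1}$ by
$\sigma_0z$, $z'$ and $H^{\rm p}_N$. The covariances change by $o(1)$
uniformly, so by Gaussian interpolation this costs $o(1)$. We obtain
\begin{equation}
\psi_{N+1}-\psi_N\ge\E_\lambda\mathcal A-\cP(\zeta_*)-C_0\kappa-o(1),
\label{step}
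\end{equation}
where $C_0$ depends only on $\xi$.

Fix $\kappa$ with $(C_0+2)\kappa<\Delta/2$, and let $0<c<\Delta/2$.
Consider any sequence of sizes along which $\psi_N\ge cN$. By
(\ref{cap}), concentration and $\E\max|X_-|=O(\sqrt N)$, we have
$\ln\Xi'\ge cN/2$ with high probability. The perturbation changes the
weights by factors $e^{o(N)}$, so (\ref{gap}), applied to $H'$, gives
$\E\langle 1_{R\in I}\rangle\to0$ uniformly in $\lambda$. Since
$\mathcal A$ is bounded, (a) and Markov's inequality provide values of
$\lambda$ for which the identities hold asymptotically and
$\mathcal A\le\E_\lambda\mathcal A+o(1)$. Any limiting overlap law has
$\zeta(I)=0$, so (b) yields
$\liminf\E_\lambda\mathcal A\ge\cP(\zeta_*)+\Delta$.

By (\ref{step}) it follows that, for all large $N$,
\begin{equation}
\psi_N\ge cN\quad\Longrightarrow\quad\psi_{N+1}\ge\psi_N+\Delta/2 .
\end{equation}
If the left inequality held for one such $N$, it would hold for all
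larger ones, and $\liminf\psi_N/N\ge\Delta/2>2\kappa$. This contradicts
(\ref{cap}). Since $c$ is arbitrary, (\ref{claim}) follows.
\hfill$\square$

A shell of low free energy is necessary for leaving a state at small
cost, but it does not provide a way out. We now turn to paths, in the SK
model at zero temperature. Let $W$ be a symmetric Gaussian matrix with
$\E W_{ij}^2=(1+\delta_{ij})/N$, and let
$\cH_W(\sigma)=\sigma\cdot W\sigma/2$ be minus the energy. The diagonal
of $W$ only adds a constant. We write $e_*$ for the limit in probability
of $\max\cH_W/N$. Our main result is the following.

{\em Theorem 2. There is an absolute constant $C$ such that, for every
$0<\delta\le1/2$, the following holds with high probability. Any two
configurations with $\cH_W\ge\max\cH_W-\delta N$ are joined by a sequence
of single spin flips along which}
\begin{equation}
\cH_W\ge\max\cH_W-C\,[\delta\ln(1/\delta)]^{1/4}N .
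\label{path}
\end{equation}

We first build one connected family of near-ground states by an algorithm
that tolerates any small change of $W$. We then show that every
near-ground state belongs to this family for a slightly different $W$.

Let $\|\cdot\|$ and $\|\cdot\|_F$ be the operator and Frobenius norms.
Define
\begin{equation}
L_W(\sigma,\tau)=\frac1N\max_{\rm paths}\ \min_{\rm path}\cH_W ,
\end{equation}
the maximum being over the single-flip paths from $\sigma$ to $\tau$.
Clearly $|L_W-L_{W'}|\le\|W-W'\|_F/2$. A {\em gauge transformation} maps
$(\sigma,W)$ to $(T\sigma,TWT)$, with $T$ a diagonal matrix of signs. It
preserves $L$ and the law of $W$.

{\em Lemma. For every $0<\epsilon\le1$ there are gauge-invariant sets
$\cW_N$, containing $W$ with high probability, and gauge-covariant
probability measures $\pi_W$ on configurations, with the following
property for large $N$. If $W,W'\in\cW_N$ and $\|W-W'\|_F\le d\le1$, then
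independent samples $\tau$ of $\pi_W$ and $\tau'$ of $\pi_{W'}$ satisfy}
\begin{equation}
L_W(\tau,\tau')\ge e_*-\epsilon-d/2
\label{lemma}
\end{equation}
{\em with probability at least $9/10$.}

{\em Proof of Theorem 2.} Since $\|W\|\le3$ with high probability, we may
assume that $\delta$ is small. By gauge invariance it is enough to study
the configuration $\one=(1,\dots,1)$. The set
\begin{equation}
\cK=\{W:\ \cH_W(\one)\ge\cH_W(\tau)-\delta N\ \mbox{ for all }\tau\}
\end{equation}
is an intersection of half-spaces, hence {\em convex}.

We first show that $\Prob(\cK)$ is not much larger than $2^{-N}$. Put
$v=[\delta\ln(1/\delta)]^{1/2}$. If $W\in\cK$, a ground state of
$W+v\one\one^T/N$ has an overlap $R$ with $\one$ such that
$v(1-R^2)/2\le\delta$. The shifted matrix thus lies in the event
$\mathcal E$ that some ground state is within $N\delta/v$ flips of
$\one$. Each configuration is a ground state with probability $2^{1-N}$,
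so $\Prob(\mathcal E)\le2^{1-N}e^{N{\rm Ent}(\delta/v)}$, where
${\rm Ent}$ is the binary entropy. The density of $W$ is
$\varphi(W)\propto e^{-N\|W\|_F^2/4}$. Changing variables and applying
H\"older's inequality with exponents $1/(1-v)$ and $1/v$, we find for
large $N$
\begin{equation}
\Prob(\cK)\le\Prob(\mathcal E)^{1-v}e^{Nv/4}\le2^{-N}e^{sN},
\label{entropy}
\end{equation}
with $s=v+{\rm Ent}(\delta/v)=O(v)$.

Apply the Lemma with $\epsilon=\delta/2$, and set $d=5\sqrt s\le1$. Say
that $\sigma$ is {\em $b$-linked} if
\begin{equation}
\pi_W\{\tau:\ L_W(\sigma,\tau)\ge e_*-b\}>1/2 .
\end{equation}
Two $b$-linked configurations share such a $\tau$, so $L_W\ge e_*-b$
between them. Let $\cG$ be the set of $W\in\cW_N$ for which
$\max\cH_W\le N(e_*+\epsilon)$ and $\one$ is $\epsilon$-linked. Then
$\cG\subset\cK$. By the Lemma with $W'=W$, every matrix in $\cW_N$ has an
$\epsilon$-linked configuration. Gauge invariance therefore gives
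$\Prob(\cG)\ge2^{-N-1}$ for large $N$.

Let $\cB$ be the set of $W\in\cW_N\cap\cK$ for which $\one$ is not
$(\epsilon+d/2)$-linked. We claim that $\cB$ and $\cG$ are at distance at
least $d$. Take $W\in\cW_N$ and $W'\in\cG$ with $\|W-W'\|_F\le d$. The
$\tau'$ with $L_{W'}(\one,\tau')\ge e_*-\epsilon$ have $\pi_{W'}$-measure
larger than $1/2$. For one of them, then, (\ref{lemma}) holds on a set of
$\tau$ of $\pi_W$-measure at least $4/5$. This $\tau'$ also satisfies
$L_W(\one,\tau')\ge e_*-\epsilon-d/2$. Joining the two paths shows that
$W\notin\cB$.

We conclude by Maurey's concentration argument \cite{Mau}. For $W\in\cB$
and $W'\in\cG$ the midpoint lies in $\cK$, and
\begin{equation}
\varphi\left(\tfrac12(W+W')\right)^2\ge e^{Nd^2/8}\varphi(W)\varphi(W').
\end{equation}
The Pr\'ekopa-Leindler inequality gives
$\Prob(\cK)^2\ge e^{Nd^2/8}\,\Prob(\cB)\Prob(\cG)$. By (\ref{entropy}),
\begin{equation}
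2^N\Prob(\cB)\le2\,e^{2sN-Nd^2/8}=2\,e^{-9sN/8}.
\end{equation}
The left side is the mean number, on the event $\cW_N$, of configurations
within $\delta N$ of the maximum that are not $(\epsilon+d/2)$-linked.
With high probability there are none, and
$\max\cH_W\le N(e_*+\epsilon)$. This proves (\ref{path}), because
$2\epsilon+d/2=O(\sqrt v)$. \hfill$\square$

It remains to prove the Lemma. We follow the Parisi diffusion, as in
Montanari's algorithm \cite{Mon}, but with fresh randomness at each step,
as in the Hessian ascent of Subag \cite{Sub} and of Jekel, Sandhu and Shi
\cite{JSS}. The use of free probability uniformly over diagonal matrices
is also taken from \cite{JSS}. It makes the algorithm succeed for every
matrix close to a typical one.

{\em Proof of the Lemma.} Take $\xi(t)=\beta^2t^2/2$ with $\beta>1$, and
$\zeta=\zeta_*$. By Theorem 1.1 of \cite{Lop}, the support of $\zeta_*$
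is an interval $[0,q]$ with $0<q<1$, and $x(t)$ is continuous on $[0,q)$.
Put $f=\beta^2x\,\partial_y\Phi$ and $a=\beta\,\partial_y^2\Phi$, and let
\begin{equation}
dy_t=f(t,y_t)\,dt+\beta\,dB_t,\quad dm_t=a(t,y_t)\,dB_t,
\label{sde}
\end{equation}
with $y_0=m_0=0$ and $B$ a Brownian motion. We recall some standard facts
(see \cite{ACp} and Sec.~2 of \cite{Lop}). The functions $f$ and $a$ are
bounded, continuous for $t<q$ and uniformly Lipschitz in $y$. They are
respectively odd and even in $y$, and $0<a\le\beta$. Moreover
$m_t=\partial_y\Phi(t,y_t)\in[-1,1]$, and $\E m_t^2=t$ on the support of
$\zeta_*$.

It follows that $\E a(t,y_t)^2=1$ on $[0,q]$, and It\^o's formula gives
$d\,\E a(t,y_t)/dt=-\beta x(t)$ there. Since $m_q=\tanh y_q$, we have
$\beta(1-q)=\E a(q,y_q)\le1$. Integrating,
\begin{equation}
\int_0^q\E a(t,y_t)\,dt=\beta\int_0^1t\,x(t)\,dt-\frac\beta2(1-q)^2 .
\label{energy}
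\end{equation}
The first term on the right is $d\cP(\zeta_*)/d\beta$ \cite{Diff}, which
tends to $e_*$ as $\beta\to\infty$ by convexity. Hence (\ref{energy})
tends to $e_*$, while $\E(1-|m_q|)^2\le1-q\le1/\beta$.

Next we construct the directions along which to move. Let $\tr$ be the
trace divided by $N$. For a diagonal matrix $A$ define $P_{-1}=0$,
$P_0=1$ and
\begin{equation}
P_{j+1}=WAP_j-(\tr A)\,AP_{j-1}.
\label{cheb}
\end{equation}
Fix an integer $k$. We claim that, with high probability,
\begin{equation}
\tr(P_i^TDP_j)=\delta_{ij}\,(\tr D)(\tr A^2)^j+o(1)
\label{free}
\end{equation}
for $0\le i,j\le k$, {\em uniformly} over diagonal $A$ and $D$ of norm at
most $4\beta^2$.

For fixed sequences $A,D$ this follows from Voiculescu's theorem that $W$
is asymptotically free from bounded deterministic matrices \cite{AGZ}. In
the limit $\tr$ is the expectation in a vacuum vector $\Omega$, and
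$W=\ell+\ell^*$ with $\ell^*D\ell=\tr D$ and $\ell^*D\Omega=0$. Then
(\ref{cheb}) gives $P_j\Omega=(\ell A)^j\Omega$, whence (\ref{free}). As
for uniformity, the left side of (\ref{free}) is $O(N^{-1/2})$-Lipschitz
for $\|\cdot\|_F$ on the convex set $\|W\|\le3$. Compose it with the
projection on this set. By Gaussian concentration a deviation of fixed
size has probability at most $e^{-cN^2}$. A net of fixed mesh for $(A,D)$
in operator norm has $e^{O(N)}$ points, and a union bound proves the
claim.

Let $\cW_N$ consist of the matrices with $\|W\|\le3$ for which
(\ref{free}) holds with a prescribed error, tending to zero slowly
enough. This set is gauge invariant. If two of its elements are at
Frobenius distance at most one, every matrix on the segment between them
has norm at most $3$ and satisfies (\ref{free}) with an extra error
$O(N^{-1/2})$. We call these matrices {\em admissible}.

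Put $Q=k^{-1/2}\sum_{0\le j<k}P_j$, a matrix of bounded norm. For
admissible $W$ and $\tr A^2=1+o(1)$, Eqs.~(\ref{cheb}) and (\ref{free})
give
\begin{align}
\tr(Q^TDQ)&=\tr D+o(1),\label{diag}\\
\tr(Q^TAWAQ)&=2(1-1/k)\tr A+o(1).\label{gain}
\end{align}
Choosing $D_{ii}=\sgn[(QQ^T)_{ii}-1]$ in (\ref{diag}), we also get
\begin{equation}
\frac1N\sum_i\left|(QQ^T)_{ii}-1\right|=o(1).
\label{unit}
\end{equation}

Now fix $n$, and let $h=q/n$ and $t_j=jh$. Let $(\hat y_j,\hat m_j)$ be
the Euler scheme for (\ref{sde}) with step $h$, and put
$c_j^2=\E a(t_j,\hat y_j)^2$. The scheme converges in mean square as
$n\to\infty$, so $c_j\to1$ uniformly; we assume $c_j\ge1/2$. Let
$\vg_0,\dots,\vg_{n-1}$ be independent standard Gaussian vectors in
$\mathbb R^N$. Starting from $\vy_0=\vm_0=0$, and applying functions
componentwise, we iterate
\begin{align}
A_j&={\rm diag}\,a(t_j,\vy_j)/c_j,\qquad \vw_j=Q(W,A_j)\,\vg_j,
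\nonumber\\
\vy_{j+1}&=\vy_j+hf(t_j,\vy_j)+\beta\sqrt h\,\vw_j,\nonumber\\
\vm_{j+1}&=\vm_j+\sqrt h\,c_jA_j\vw_j .
\label{algo}
\end{align}
We define $\pi_W$ as the law of $\sgn\vm_n$, with ties broken by fair
coins. It is gauge covariant because $f$ is odd and $a$ is even.

Write $\simeq$ for an equality whose error exceeds any fixed positive
number with probability exponentially small in $N$, uniformly over
admissible $W$. The probability refers to the $\vg_j$ only. By induction
on $j$, every Lipschitz function $\phi$ satisfies
\begin{equation}
\frac1N\sum_i\phi(\vy_{j,i},\vm_{j,i})\simeq\E\phi(\hat y_j,\hat m_j).
\label{lln}
\end{equation}
Indeed, (\ref{lln}) at step $j$ gives $\tr A_j^2\simeq1$. Given the past,
the left side at step $j+1$ is an $O(N^{-1/2})$-Lipschitz function of
$\vg_j$, so it concentrates around its conditional mean. By (\ref{unit}),
in this mean we may replace each component of $\vw_j$ by a standard
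Gaussian. The result is the left side at step $j$ for another Lipschitz
function, namely the average of $\phi$ over one Euler step.

We compute the increment of $\cH_W(\vm_j)/N$ in the same way. We may
assume that all $|\vg_l|\le2\sqrt N$ for $l<j$, so that
$|\vm_j|=O(\sqrt N)$. The term linear in $\vg_j$ is then a centered
Gaussian of variance $O(1/N)$. The quadratic term concentrates around its
mean, which is given by (\ref{gain}). Therefore
\begin{equation}
\frac{\cH_W(\vm_n)}N\simeq\Big(1-\frac1k\Big)
\sum_{j<n}h\,c_j\,\E a(t_j,\hat y_j).
\end{equation}
Likewise (\ref{diag}) gives
$|\vm_n|^2/N\simeq\sum_jhc_j^2=\E\hat m_n^2$. Together with (\ref{lln})
for $\phi=|m|$, this yields
$|\sgn\vm_n-\vm_n|^2/N\simeq\E(1-|\hat m_n|)^2$. Let $\rho=\epsilon/40$.
By (\ref{energy}) we can choose $\beta$ large, and then $k$ and $n$
large, so that
\begin{equation}
\cH_W(\vm_n)\ge N\Big(e_*-\frac\epsilon2\Big),\quad
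|\sgn\vm_n-\vm_n|\le\rho\sqrt N
\label{good}
\end{equation}
with probability at least $1-e^{-cN}$, for every admissible $W$.

Finally, let $W,W'$ be as in the Lemma, and let $\vg'_j$ be independent
copies of the $\vg_j$. For $0\le\theta\le1$ let $\vm(\theta)$ be the
output of (\ref{algo}) for
\begin{equation}
W_\theta=(1-\theta)W+\theta W',\quad
\vg_j\cos\frac{\pi\theta}2+\vg_j'\sin\frac{\pi\theta}2 .
\end{equation}
With high probability all the $\vg_j,\vg_j'$ have norm at most
$2\sqrt N$. Each step then multiplies Lipschitz constants by
$O(\sqrt N)$, so $\vm(\theta)$ is $O(N^{n/2})$-Lipschitz. On a grid of
spacing $N^{-n}$, consecutive outputs are thus at distance at most one.
By a union bound, with high probability (\ref{good}) holds at all the
grid points, with $W_\theta$ in place of $W$.

Join consecutive vectors $\sgn\vm(\theta)$ by flipping one at a time the
spins in which they differ. Every configuration $\sigma$ met in this way
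is within $4\rho\sqrt N$ of some $\vm(\theta)$ on the grid. Since
$\|W_\theta\|\le3$, we have
$\cH_{W_\theta}(\sigma)\ge\cH_{W_\theta}(\vm(\theta))-18\rho N$, and so
$\cH_W(\sigma)\ge N(e_*-\epsilon-d/2)$. The two ends of the path are
independent samples of $\pi_W$ and $\pi_{W'}$. \hfill$\square$

Theorem 2 gives a precise sense to the vanishing of the complexity
proposed in \cite{CLPR}. For every $b>0$ there is an extensive window of
energies above the ground state in which no configuration is separated
from the ground state by a barrier $bN$. This includes the spin reverse
of the ground state, and the exponentially many nearly orthogonal
near-ground states of \cite{CHL}. Traps of depth $bN$, such as those of
\cite{Slow}, can therefore occur only at an excess energy per spin of
order at least $b^4/\ln(1/b)$, for small $b$.

The Ising $p$-spin model shows why assumptions on $q(x)$ are needed. For
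even $p\ge4$ the overlap gap of \cite{CGPR} rules out the analogue of
Theorem 2. Similarly, whenever two equilibrium replicas have an
exponentially small probability of an overlap within $\eta$ of $r$,
Jensen's inequality shows that (\ref{linear}) fails already when $S$ is
the whole configuration space. Theorem 1 does apply below the Gardner
temperature, to all the overlaps in the support of the Parisi measure.

Neither result bounds the number of shallow or marginal states, and
neither resolves barriers of size $o(N)$. We have not shown that $K$ can
be taken independent of $\eta$, and we have no reason to think that the
exponent $1/4$ is optimal. We do not know whether a linear bound also
holds along paths, nor whether Theorem 2 extends to free-energy barriers
at positive temperature.

\end{document}
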